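\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\def\pr{\mathrm{pr}}

\begin{document}

\title{Exact posterior contraction rates in linear models under shrinkage priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how fast the posterior distribution of the regression coefficients concentrates in a Gaussian linear model of growing dimension. For every well-conditioned design and every prior with independent, symmetric and unimodal components, the worst-case posterior mean squared error equals, up to constant factors, an explicit sum of one-dimensional functionals of the prior. This gives a necessary and sufficient condition for strong consistency, and the exact contraction rate over sparse vectors. We evaluate the rate for the Laplace, Student's $t$, generalized double Pareto and horseshoe-like priors at all values of their parameters.
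\end{abstract}

\section{Introduction}

Suppose that $y_n=X_n\beta_n^0+\varepsilon_n$, with a fixed $n\times p_n$ matrix $X_n$, errors $\varepsilon_n\sim N(0,\sigma^2I_n)$ and $\sigma^2$ known. A prior $\Pi_n$ is placed on the coefficients, and we study the Euclidean distance between $\beta_n^0$ and a draw from the posterior. In the sparse case $q_n$ bounds the number of nonzero coefficients.

A shrinkage prior can fail in two ways. With too little mass near zero, it lets the posterior fit noise in many irrelevant coordinates. If its density falls too steeply, it pulls the relevant coefficients away from their true values. An upper bound on the posterior error cannot show that either failure occurs. Comparing priors, or rejecting one, requires a matching lower bound for the design at hand.

Following Ghosal (1999), Armagan et al.\ (2013b) considered well-conditioned designs with $p_n=o(n)$. They proved strong consistency when the prior mass of a shrinking ball around $\beta_n^0$ is not exponentially small, checked this for four families of priors at particular scales, and asked for a theory that can exclude priors. Bai \& Ghosh (2018) gave multivariate extensions. Song \& Liang (2023) obtained the rate $(q_n\log p_n/n)^{1/2}$ for $p_n\ge n$, for heavy-tailed priors with all but $p_n^{-1-u}$ of their mass in an interval of length $O\{(q_n\log p_n/n)^{1/2}/p_n\}$, where $u>0$. These conditions are only sufficient. Sparks et al.\ (2015) found necessary and sufficient conditions for $g$-priors, in the supremum norm. More is known for orthogonal designs, where independent priors have independent posteriors. In that setting Castillo et al.\ (2015), Bhattacharya et al.\ (2016) and Agapiou et al.\ (2025) proved lower bounds for particular priors, and Ghosh \& Chakrabarti (2017) and Song (2020) obtained minimax rates under polynomial tails. The result closest to ours is that of van der Pas et al.\ (2014), who proved matching upper and lower bounds for the horseshoe with an orthogonal design. More recently, Wakayama (2026) gave two-sided risk bounds for orthogonal designs with a learned global scale, and Han (2026) transferred risk comparisons to regression under small perturbations of the design.

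Our main result is a nonasymptotic formula for the worst-case posterior error, valid for all independent symmetric unimodal priors and for each well-conditioned design. It needs no assumption on tails, moments, scales or signal size, and $p_n$ may be as large as $n$. To our knowledge no such formula was available even for orthogonal designs. It replaces the sufficient condition of Armagan et al.\ (2013b) by a necessary and sufficient one and answers their question for this class of priors.

\section{Necessary and Sufficient Conditions for Posterior Consistency}

We use the following assumptions.
\begin{itemize}
\item[(A1)] $\Lambda_{\min}^2I\le X_n^\T X_n/n\le\Lambda_{\max}^2I$ for constants $0<\Lambda_{\min}\le\Lambda_{\max}<\infty$.
\item[(A2)] The $\beta_{nj}$ are independent under $\Pi_n$. The law of each is the sum of an atom at zero, of mass in $[0,1)$, and a measure whose density is even and nonincreasing on $(0,\infty)$.
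\item[(A3)] The $\beta_{nj}$ are identically distributed under $\Pi_n$. The parameter set $\Theta_n$ consists of the vectors with at most $q_n$ nonzero entries, all in $[-M_n,M_n]$, where $1\le q_n\le p_n$ and $\inf_nM_n>0$.
\end{itemize}
Assumption (A2) covers independent scale mixtures of centred normals, and (A3) is used only for the sparse results.

The posterior is consistent at $\beta_n^0$ if $\Pi_n(\|\beta_n-\beta_n^0\|>\epsilon\mid y_n)\to0$ in probability for all $\epsilon>0$, and strongly consistent if the convergence is almost sure. Consistency on a sequence of sets means consistency at every sequence chosen from them. We call $\epsilon_n$ the exact rate on $\Theta_n$ if
\[
\sup_{\beta_n^0\in\Theta_n}E_{\beta_n^0}\Pi_n(\|\beta_n-\beta_n^0\|>K_n\epsilon_n\mid y_n)
\]
tends to zero whenever $K_n\to\infty$, but is bounded away from zero when $K_n$ is a small enough positive constant.

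\begin{lemma}\label{ratio}
Let $p_n\le n$, let $\Pi_n$ be arbitrary priors, and put $B_n(r)=\{\beta_n:\|\beta_n-\beta_n^0\|\le r\}$. The following are equivalent:
\begin{itemize}
\item[(i)] for all $\epsilon,d>0$ and all large $n$, $\Pi_n\{B_n(r)\}\le e^{dnr^2}\Pi_n\{B_n(\epsilon)\}$ for every $r\ge\epsilon$;
\item[(ii)] the posterior is strongly consistent at $\beta_n^0$ for all designs satisfying (A1) with some constants;
\item[(iii)] for arbitrarily small $c>0$, the posterior is consistent at $\beta_n^0$ when $X_n^\T X_n=cnI$.
\end{itemize}
\end{lemma}

The prior mass condition of Armagan et al.\ (2013b) implies (i), so Lemma~\ref{ratio} contains their Theorem~1 without the restriction $p_n=o(n)$. The lemma is an auxiliary result built from known ideas: the testing method of Schwartz (1965), a ratio condition like that of Ghosal et al.\ (2000), and the lower bound argument used by Castillo (2008).

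For a law $\pi$ as in (A2), let
\[
V(T)=\frac{1}{\pi[-1,1]}\int_{-T}^Tx^2\,\pi(dx),\qquad h(t)=-\log\int e^{-(x-t)^2/2}\,\pi(dx),
\]
and define
\[
v(\pi)=\inf_{T\ge1}\{V(T)+e^{-T^2}\},\qquad b(\pi,m)=\max_{0\le t\le m}h'(t).
\]
Thus $v$ is a truncated prior variance. By Tweedie's formula, $b$ is the largest amount by which the posterior mean shrinks a unit-variance normal observation lying in $[0,m]$. Put $\omega_n=n^{1/2}\Lambda_{\max}/\sigma$, let $\pi_{nj}$ be the prior law of $\omega_n\beta_{nj}$, and write
\[
R_n(\beta_n^0)=E_{\beta_n^0}\int\|\beta_n-\beta_n^0\|^2\,\Pi_n(d\beta_n\mid y_n).
\]

\begin{theorem}\label{main}
Assume (A1) and (A2). For any $M_{nj}\in[0,\infty)$ let
\[
\mathcal R_n=\prod_{j=1}^{p_n}[-M_{nj},M_{nj}],\qquad S_n=\sum_{j=1}^{p_n}\{v(\pi_{nj})+b(\pi_{nj},\omega_nM_{nj})^2\}.
\]
There are $c,C>0$, depending only on $\Lambda_{\max}/\Lambda_{\min}$, such that for every $n$
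\begin{gather}
cS_n\le\omega_n^2\sup_{\beta_n^0\in\mathcal R_n}R_n(\beta_n^0)\le CS_n,\label{risk}\\
\sup_{\beta_n^0\in\mathcal R_n}E_{\beta_n^0}\Pi_n(\omega_n^2\|\beta_n-\beta_n^0\|^2>cS_n\mid y_n)\ge c\left\{\frac{S_n}{S_n+\log(ep_n)}\right\}^2.\label{prob}
\end{gather}
The posterior is consistent on $\mathcal R_n$ if and only if $S_n=o(n)$, and it is then strongly consistent.
\end{theorem}

The lower bounds hold for each design separately. Theorem~\ref{main} also determines the worst-case error over any union of centred rectangles, such as an ellipsoid, a weak $\ell_r$ ball or the sparse set $\Theta_n$.

\begin{theorem}\label{sparse}
Under (A1)--(A3), the exact rate on $\Theta_n$ is given by
\[
\epsilon_n^2=\{p_nv(\pi_{n1})+q_nb(\pi_{n1},\omega_nM_n)^2\}/n,
\]
and $\sup_{\Theta_n}R_n\asymp\epsilon_n^2$. Consistency on $\Theta_n$ and strong consistency on $\Theta_n$ are both equivalent to $\epsilon_n\to0$.
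\end{theorem}

We now evaluate $\epsilon_n$ for four families, keeping shape parameters fixed and allowing arbitrary scales.

\subsection{Laplace Prior}

\begin{theorem}\label{laplace}
Under (A1)--(A3), the prior density $(2s_n)^{-1}\exp(-|\beta_{nj}|/s_n)$ gives
\[
\epsilon_n^2\asymp p_n\min(s_n^2,n^{-1})+q_n\min\{M_n^2,(ns_n)^{-2}\}.
\]
The smallest order of $\epsilon_n^2$ over all choices of $s_n$ is $(p_nq_n)^{1/2}/n$.
\end{theorem}

Armagan et al.\ (2013b) used the scale
\begin{equation}\label{scale}
s_n=C/(p_n^{1/2}n^{\rho/2}\log n),\qquad C,\rho>0,
\end{equation}
and required $q_n=o\{n^{1-\rho/2}/(p_n^{1/2}\log n)\}$. By Theorem~\ref{laplace}, the necessary and sufficient condition at this scale is the same with $q_n^{1/2}$ in place of $q_n$.

\subsection{Student's $t$ Prior}

Given a scale $s_n$, put $\tau_n=\min(n^{1/2}s_n,1/2)$ and $L_n=\log(1/\tau_n)$. For $0<\tau\le1/2$ let
\[
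\psi_\alpha(\tau)=\begin{cases}\tau^\alpha\{\log(1/\tau)\}^{1-\alpha/2},&0<\alpha<2,\\ \tau^2\log(1/\tau),&\alpha=2,\\ \tau^2,&\alpha>2.\end{cases}
\]

\begin{theorem}\label{student}
Under (A1)--(A3), the Student's $t$ prior with scale $s_n$ and $\alpha>0$ degrees of freedom gives
\begin{equation}\label{poly}
\epsilon_n^2\asymp\{p_n\psi_\alpha(\tau_n)+q_n\min(nM_n^2,L_n)\}/n.
\end{equation}
At the scale (\ref{scale}), the posterior is strongly consistent on $\Theta_n$ if and only if $q_n=o(n/\log n)$.
\end{theorem}

\subsection{Generalized Double Pareto Prior}

This prior has density proportional to $(1+|\beta_{nj}|/s_n)^{-1-\alpha}$ (Armagan et al., 2013a).

\begin{theorem}\label{gdp}
Under (A1)--(A3), both conclusions of Theorem~\ref{student} hold for the generalized double Pareto prior with any $\alpha>0$.
\end{theorem}

\subsection{Horseshoe-like Priors}

The normal scale mixtures of Armagan et al.\ (2011) have density proportional to $U\{b_0+1/2,\,3/2-a_0,\,\beta_{nj}^2/(2\xi_n)\}$, where $U$ is Tricomi's confluent hypergeometric function. The horseshoe (Carvalho et al., 2010) has $a_0=b_0=1/2$.

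\begin{theorem}\label{horse}
Under (A1)--(A3) and for any $a_0,b_0>0$, formula (\ref{poly}) holds with $\alpha=2b_0$ and $s_n=\xi_n^{1/2}$. If $\xi_n=C/(p_nn^\rho\log n)$ with $C,\rho>0$, the posterior is strongly consistent on $\Theta_n$ if and only if $q_n=o(n/\log n)$. For the horseshoe with $q_n=o(p_n)$, we have $n\epsilon_n^2=O\{q_n\log(p_n/q_n)\}$ if and only if
\[
L_n=O\{\log(p_n/q_n)\},\qquad \tau_n=O[(q_n/p_n)\{\log(p_n/q_n)\}^{1/2}].
\]
\end{theorem}

For the last three families, the sparsity condition of Armagan et al.\ (2013b) is therefore necessary, while their assumptions of finite prior variance, bounded coefficients and $p_n=o(n)$ can all be removed. The final assertion identifies the scales at which the horseshoe attains the minimax order (Donoho et al., 1992). It shows that the range obtained by van der Pas et al.\ (2014) for orthogonal designs is the same for every design satisfying (A1).

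\section{Final Remarks}

Unimodality cannot simply be dropped from Theorem~\ref{main}. Take one observation $y\sim N(\beta^0,1)$ with $\beta^0=0$, and prior masses $1/4,1/2,1/4$ at $-a,0,a$, where $a>1$. Then $v\le e^{-a^2}$. The posterior gives $\{-a,a\}$ probability at least $1/3$ when $y\ge a/2$, so the error is at least $a^2\pr(y\ge a/2)/3$, which is of larger order as $a\to\infty$.

Assumption (A1) forces $p_n\le n$, so our results do not include the upper bounds of Song \& Liang (2023) for $p_n>n$. The proof of the lower bound in (\ref{risk}) uses $\Lambda_{\min}$ only to bound the column norms from below, but the upper bound uses the smallest eigenvalue. We also leave open the corresponding formula when a hyperprior makes the coefficients dependent.

\section{Technical Details}

We drop the index $n$ and put
\[
\theta=\omega\beta,\quad u=\theta-\theta^0,\quad A=\frac{X}{n^{1/2}\Lambda_{\max}},\quad G=A^\T A,\quad Z=\frac\varepsilon\sigma,\quad\kappa=\frac{\Lambda_{\min}^2}{2\Lambda_{\max}^2}.
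\]
Then $\kappa I\le G\le I$ and $\kappa\le1/2$. The posterior is proportional to $\ell(u)\Pi(d\theta)$, where $\ell(u)=\exp(Z^\T Au-\|Au\|^2/2)$ has mean one for fixed $u$. The symbol $E$ denotes expectation over $Z$ and a posterior draw, and $E(f;B)=E(f1_B)$. The law of $u$ depends on $A$ only through $G$. We write $E_0$ for the expectation when $G$ is replaced by $\kappa I$; under (A2) it makes the $u_j$ independent. The standard normal density is $\phi$. Constants $c,C$ may change from line to line, and in the proof of Theorem~\ref{main} they depend only on $\kappa$.

\begin{proof}[Proof of Lemma~\ref{ratio}]
Assume (i). It is unaffected by multiplying all radii by a constant, so we may take $B(r)=\{\|u\|\le rn^{1/2}\}$. Fix $\epsilon\le1$ and set $\eta=\kappa\epsilon^2/8$, $a=\eta\kappa/4$ and $\delta=a\epsilon^2/8$. On $\mathcal E=\{\|Z\|^2\le(1+\eta)n\}$ we have $\int\ell\,d\Pi\ge e^{-2\delta n}\Pi\{B(\delta)\}$, which is positive for large $n$ by (i). For fixed $u\notin B(\epsilon)$, Markov's inequality applied to $\exp(-\eta\|Z+Au\|^2)$ gives
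\begin{align*}
E\{\ell(u);\mathcal E\}=\pr\{\|Z+Au\|^2\le(1+\eta)n\}
&\le e^{\eta(1+\eta)n}(1+2\eta)^{-n/2}e^{-\eta\|Au\|^2/(1+2\eta)}\\
&\le e^{2\eta^2n-2a\|u\|^2}\le e^{-a\|u\|^2}.
\end{align*}
Sum over the shells $B\{(k+1)\epsilon\}\setminus B(k\epsilon)$, using (i) with $d=a/8$ to compare $B(2k\epsilon)$ with $B(\delta)$. For large $n$,
\[
E\Pi\{B(\epsilon)^c\mid y\}\le\pr(\mathcal E^c)+e^{a\epsilon^2n/4}\sum_{k\ge1}e^{-ak^2\epsilon^2n/2}.
\]
Both terms decay exponentially, and the Borel--Cantelli lemma yields (ii). Clearly (ii) implies (iii).

Assume (iii), and return to the original balls. Suppose $\Pi\{B(r)\}>0$ and let $\bar u$ be the prior mean of $u$ given $B(r)$. On $\mathcal E'=\{Z^\T A\bar u\ge0\}$, which has probability at least $1/2$, Jensen's inequality gives $\int\ell\,d\Pi\ge e^{-cnr^2/(2\sigma^2)}\Pi\{B(r)\}$. Once $E\Pi\{B(\epsilon)\mid y\}\ge3/4$, it follows that
\[
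1/4\le E[\Pi\{B(\epsilon)\mid y\};\mathcal E']\le e^{cnr^2/(2\sigma^2)}\Pi\{B(\epsilon)\}/\Pi\{B(r)\}.
\]
Taking $c\le d\sigma^2$ and $n$ large proves (i).
\end{proof}

Theorem~\ref{main} needs three further lemmas, in which (A2) is assumed.

\begin{lemma}\label{scalar}
Write $v=v(\pi)$ and $b=b(\pi,m)$.
\begin{itemize}
\item[(a)] We have $0<V(1)\le v\le2$ and $V(kT)\le k^3V(T)$ for $k\ge1$. If $v\le w\le1/e$, then $V[\{\log(1/w)\}^{1/2}]\le16w$.
\item[(b)] The function $h$ is even and $h''\le1$. For $t\ge0$ we have $0\le h'(t)\le t$ and $h'(t)\ge t(1-C_0ve^{t^2})$, with $C_0$ universal. In particular, $h'(t)\ge t/2$ on $[0,1]$ if $v\le v_0=1/(2eC_0)$.
\item[(c)] Let $N_s(t)=\int e^{-s(x-t)^2/2}\pi(dx)$. If $|t|\le m$ and $0<s\le1$, then $N_s(t)\le2s^{-1/2}e^{b^2/(2s)}N_1(t)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The first bounds are immediate. The bound on $V(kT)$ follows from the substitution $x\mapsto kx$ and monotonicity of the density. Choose $T\ge1$ with $V(T)+e^{-T^2}\le2w$. Then $T^2\ge\log\{1/(2w)\}\ge\log(1/w)/4$ and $V(2T)\le16w$.

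(b) Under the law proportional to $e^{-(x-t)^2/2}\pi(dx)$, the mean is $t-h'(t)$ and the variance is $1-h''(t)$. Hence $h''\le1$, and $h'(t)\le t$ because $h'(0)=0$. Since $\pi$ is a mixture of a point mass at zero and centred uniform laws, $N_1$ is nonincreasing on $[0,\infty)$, so $h'\ge0$ there. Finally, $x\sinh(tx)\le tx^2e^{t|x|}\le te^{t^2}x^2e^{x^2/4}$, and (a) gives
\[
t-h'(t)=\frac{\int x\sinh(tx)e^{-x^2/2}\pi(dx)}{\int\cosh(tx)e^{-x^2/2}\pi(dx)}\le e^{1/2}te^{t^2}\sum_{k\ge1}V(k)e^{-(k-1)^2/4}\le C_0vte^{t^2}.
\]

(c) By (b), $h(t)-h(t+z)\le b|z|$ for all real $z$. Therefore
\[
\int e^{z(x-t)-(x-t)^2/2}\pi(dx)=e^{z^2/2}N_1(t+z)\le e^{z^2/2+b|z|}N_1(t).
\]
Averaging over $z\sim N(0,1-s)$ gives the claim.
\end{proof}

\begin{lemma}\label{leave}
For $J\subset\{1,\ldots,p\}$ let $a^J=G_{JJ^c}u_{J^c}-G_{JJ}\theta_J^0$, and let $\Pi_J$ be the prior of $\theta_J$. For measurable $g\ge0$,
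\[
E\{g(\theta_J)\exp(\theta_J^\T a^J)\}\le\int g\,d\Pi_J\Big/\int e^{-\|x\|^2/2}\,\Pi_J(dx).
\]
The denominator is at least $\prod_{j\in J}e^{-1/2}\pi_j[-1,1]$.
\end{lemma}

\begin{proof}
Put $x=\theta_J$ and $z=A_{J^c}u_{J^c}-A_J\theta_J^0$. These are independent under the prior, $a^J=A_J^\T z$, and
\[
\ell=e^{Z^\T z-\|z\|^2/2}\,e^{-\|A_Jx\|^2/2}\,e^{x^\T(A_J^\T Z-a^J)}.
\]
Let $Q(Z)$ be the prior integral of the first factor. Averaging over $x$ and $-x$ turns the last factor into a hyperbolic cosine, so $\int\ell\,d\Pi\ge Q(Z)\int e^{-\|x\|^2/2}d\Pi_J$. Also
\[
\int g(x)e^{x^\T a^J}\ell\,d\Pi=Q(Z)\int g(x)e^{Z^\T A_Jx-\|A_Jx\|^2/2}\,d\Pi_J.
\]
Divide, cancel $Q(Z)$ and take the expectation over $Z$.
\end{proof}

\begin{lemma}\label{compare}
If $E_0e^{f(u)}\le1$, then $Ef(u)\le E_0\|u\|^2/2$ and $E\{f(u)_+^2\}\le C(1+E_0\|u\|^4)$.
\end{lemma}

\begin{proof}
Represent $A^\T Z$ as $\kappa^{1/2}Z_1+HZ_2$, where $H=(G-\kappa I)^{1/2}$ and $Z_1,Z_2$ are independent $N(0,I_p)$ vectors. Let $\mu$ be the probability measure proportional to $\exp(\kappa^{1/2}Z_1^\T u-\kappa\|u\|^2/2)\Pi(d\theta)$. Integrating against $\mu$ and then over $Z_1$ is the operation $E_0$. The full posterior is $\ell_2\,d\mu/\int\ell_2\,d\mu$, where $\ell_2=\exp(Z_2^\T Hu-\|Hu\|^2/2)$. By Jensen's inequality,
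\[
\int\ell_2\,d\mu\ge e^{-W},\qquad W=\frac12\int\|u\|^2d\mu-Z_2^\T H\int u\,d\mu.
\]
Hence $Ee^{f-W}\le E\int e^f\ell_2\,d\mu=E_0e^f\le1$. Jensen's inequality gives $Ef\le EW=E_0\|u\|^2/2$. Since $x_+^2\le e^x$, we have $E\{(f-W)_+^2\}\le1$. Together with $EW^2\le E_0\|u\|^4/4+E_0\|u\|^2$, this proves the second bound.
\end{proof}

The next proof borrows decoupling by a random subset from Bourgain \& Tzafriri (1987). Its fourth step completes the design to an orthogonal one, as Ghosh \& Clyde (2011) do for computation, and is related to the link between relative entropy and mismatched estimation (Verd\'u, 2010).

\begin{proof}[Proof of Theorem~\ref{main}]
Write $m_j=\omega M_j$, $v_j=v(\pi_j)$, $b_j=b(\pi_j,m_j)$ and $w_j=v_j+b_j^2$, so that $S=\sum_jw_j$. Put $S_+=S+\log(ep)$ and $\gamma=\kappa/256$. Steps 1 and 2 show that, whenever $|\theta_j^0|\le m_j$ for all $j$,
\begin{equation}\label{upper}
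E\|u\|^2\le CS,\qquad E\|u\|^4\le CS_+^2.
\end{equation}

\emph{Step 1: estimates under $E_0$.} Given a standard normal $\zeta$, the law of $\theta_j$ is proportional to $\exp(\kappa^{1/2}\zeta u_j-\kappa u_j^2/2)\pi_j(d\theta_j)$. Use $|\kappa^{1/2}\zeta u_j|\le\zeta^2+\kappa u_j^2/4$ in the numerator and denominator, and then Lemma~\ref{scalar}(c), to get
\[
E_0(e^{\kappa u_j^2/8}\mid\zeta)\le e^{2\zeta^2}N_{\kappa/4}(\theta_j^0)/N_1(\theta_j^0)\le Ce^{2\zeta^2+Cb_j^2}.
\]
Raising this to the power $1/8$, applying Jensen's inequality and integrating over $\zeta$ gives
\begin{equation}\label{subg}
E_0e^{4\gamma u_j^2}\le Ce^{Cb_j^2}.
\end{equation}

Let $w_0\le\min(v_0,1/5)$ be a positive number to be chosen, and let $\mathcal N=\{j:w_j\le w_0\}$. For $j\in\mathcal N$ put $T_j=\{\gamma^{-1}\log(1/w_j)\}^{1/2}\ge1$. Lemma~\ref{scalar}(b) gives $1/2>b_j\ge\min(m_j,1)/2$, so $m_j\le2b_j$. With Lemma~\ref{scalar}(a) and (\ref{subg}), this shows
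\begin{equation}\label{small}
|\theta_j^0|\le2w_j^{1/2}\le1,\qquad V_j(2T_j)\le Cw_j,\qquad E_0(e^{2\gamma u_j^2};|u_j|>T_j)\le Cw_j.
\end{equation}
Apply Lemma~\ref{leave} with $G=\kappa I$ and $J=\{j\}$, for which $a^J=-\kappa\theta_j^0$. As $T_j|\theta_j^0|\le C$, we obtain $E_0(\theta_j^2;|\theta_j|\le2T_j)\le Cw_j$. Hence by (\ref{small}), for $j\in\mathcal N$,
\[
E_0u_j^2\le Cw_j,\qquad E_0u_j^4\le Cw_j\log(1/w_j).
\]
The Cauchy--Schwarz inequality and (\ref{subg}) then give
\begin{equation}\label{mgf}
\log E_0e^{\gamma u_j^2}\le\gamma E_0(u_j^2e^{\gamma u_j^2})\le C_1w_j^{1/2}\qquad(j\in\mathcal N).
\end{equation}
None of these constants depends on $w_0$. We now fix $w_0$, depending only on $\kappa$, so small that $w_j\le w_0$ implies
\begin{equation}\label{choice}
64C_1w_j^{1/2}T_j^2\le\gamma.
\end{equation}

For $j\notin\mathcal N$, (\ref{subg}) gives $E_0\exp(4\gamma u_j^2-Cw_j)\le1$, and so $E_0u_j^2\le Cw_j$ and $E_0u_j^4\le Cw_j^2$. Since $w\log(1/w)\le w\log p+1/p$, we have
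\begin{equation}\label{entropy}
\sum_{j\in\mathcal N}w_j\log(1/w_j)\le S\log p+1\le S_+^2.
\end{equation}
By independence, (\ref{upper}) holds for $E_0$. Lemma~\ref{compare} therefore yields
\begin{equation}\label{transfer}
E_0e^f\le1\quad\Longrightarrow\quad Ef\le CS,\quad E(f_+^2)\le CS_+^2.
\end{equation}

\emph{Step 2: passage to a general design.} For $j\in\mathcal N$ define
\[
\delta_j=\max_{k\in\mathcal N}|G_{jk}\theta_k^0|,\qquad D_j=\delta_j+\max\Big\{\Big|\sum_{k\ne j}G_{jk}u_k\Big|,\ \max_{k\ne j}|G_{jk}u_k|\Big\},
\]
an empty maximum being zero. The variable $D_j$ measures the influence of the other coordinates on coordinate $j$. The columns of $G$ have norm at most one, so $\sum_j\delta_j^2\le4S$ by (\ref{small}). With $\mathcal I_j=\{|u_j|\le T_j,\,D_j\le1/T_j\}$, write $\|u\|^2=U_1+U_2+U_3$, where
\begin{gather*}
U_1=\sum_{j\notin\mathcal N}u_j^2+\sum_{j\in\mathcal N}u_j^21(|u_j|>T_j),\\
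U_2=\sum_{j\in\mathcal N}u_j^21(|u_j|\le T_j,\,D_j>1/T_j),\qquad U_3=\sum_{j\in\mathcal N}u_j^21_{\mathcal I_j}.
\end{gather*}
Step 1 gives $E_0\exp(\gamma U_1-CS)\le1$, so (\ref{transfer}) implies $EU_1\le CS$ and $EU_1^2\le CS_+^2$.

For $U_3$, let $J\subset\mathcal N$ have one or two elements. On $\bigcap_{j\in J}\mathcal I_j$ we have $|\theta_j|\le2T_j$ and $|a_j^J|\le2D_j\le2/T_j$ for $j\in J$, whence $|\theta_J^\T a^J|\le8$. Lemma~\ref{leave} and (\ref{small}) give
\[
E(\theta_j^2;\mathcal I_j)\le Cw_j,\qquad E(\theta_j^2\theta_k^2;\mathcal I_j\cap\mathcal I_k)\le Cw_jw_k\quad(j\ne k),
\]
and also $E(\theta_j^4;\mathcal I_j)\le CT_j^2w_j$. Since $U_3\le2\sum_{j\in\mathcal N}\theta_j^21_{\mathcal I_j}+8S$, these bounds and (\ref{entropy}) show that $EU_3\le CS$ and $EU_3^2\le CS_+^2$.

For $U_2$, let $J$ now be any subset of $\{1,\ldots,p\}$ and define
\[
D_j^J=\delta_j+\Big|\sum_{k\notin J}G_{jk}u_k\Big|,\qquad I_j^J=1\{j\in J,\ D_j^J>1/(2T_j)\},\qquad f_J=\sum_{j\in\mathcal N}I_j^J(\gamma u_j^2-C_1w_j^{1/2}).
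\]
The indicators depend only on $u_{J^c}$. Conditioning on $u_{J^c}$ and using (\ref{mgf}) shows that $E_0e^{f_J}\le1$. By convexity, $f=2^{-p}\sum_Jf_J$ also satisfies $E_0e^f\le1$. Moreover $I_j^J\le4T_j^2(D_j^J)^2$, so (\ref{choice}) and $\|G\|\le1$ give
\[
\sum_{j\in\mathcal N}I_j^JC_1w_j^{1/2}\le\frac\gamma{16}\sum_{j\in\mathcal N}(D_j^J)^2\le\frac\gamma8(\|u\|^2+4S).
\]
Fix $u$, and choose $J$ uniformly among the subsets containing $j$. Reversing the membership of every $k\ne j$ pairs values of $\sum_{k\notin J}G_{jk}u_k$ whose sum is $\sum_{k\ne j}G_{jk}u_k$. Reversing that of a single $k$ pairs values whose difference is $\pm G_{jk}u_k$. One of these pairings shows that $D_j^J\ge D_j/2$ with probability at least $1/2$. Thus $2^{-p}\sum_JI_j^J\ge1/4$ whenever $D_j>1/T_j$, and
\[
f\ge\gamma U_2/4-\gamma(\|u\|^2+4S)/8.
\]
It follows that, pointwise,
\[
\|u\|^2/2\le U_1+U_3+4f/\gamma+2S.
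\]
Applying (\ref{transfer}) to $f$ proves (\ref{upper}).

\emph{Step 3: the lower bound involving $v$.} Take $\theta^0=0$ and fix $j$. Let $A_j$ be the $j$th column of $A$, with norm $\lambda\in[\kappa^{1/2},1]$. Write $Z=Z_\perp+\zeta A_j/\lambda$, where $Z_\perp$ is orthogonal to $A_j$ and independent of $\zeta\sim N(0,1)$. Condition on $Z_\perp$ and put $x=\theta_j$. The function $F(\zeta)=\log\int\ell\,d\Pi$ is convex, and $F'(\zeta)$ is the posterior mean of $(Gu)_j/\lambda$. We claim that
\begin{equation}\label{claim}
v_j\le C\nu,\qquad\nu=E\{x^2+F'(\zeta)^2\mid Z_\perp\}.
\end{equation}
Since $v_j\le2$ and $\nu>0$, we may assume $\nu=e^{-T^2}$ with $T$ above any given universal constant.

Let $|z|\le T+3$. By monotonicity of $F'$, we have $|F'|\ge|F'(z)|$ throughout $[T+3,T+4]$ or throughout $[-T-4,-T-3]$. Hence $F'(z)^2\phi(T+4)\le\nu$, and for large $T$
\[
|F(z)-F(0)|\le(T+3)\{e^{-T^2}/\phi(T+4)\}^{1/2}\le1.
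\]
The product $\phi(\zeta)\ell(u)$ is proportional to $\exp(-\|Z-A\theta\|^2/2)$, which involves $(x,\zeta)$ only through $\zeta-\lambda x$. The conditional law of $(x,\zeta)$ thus has the form $k(\zeta-\lambda x)e^{-F(\zeta)}\pi_j(dx)\,d\zeta$. Put $\Gamma=e^{-F(0)}\int_{-3}^3k$. On $|x|\le T$ we obtain
\[
e^{-1}\Gamma\,\pi_j(dx)\le\pr(dx,\ |\zeta-\lambda x|\le3\mid Z_\perp)\le e\Gamma\,\pi_j(dx).
\]
The event $\{|x|\le1,|\zeta|\le2\}$ has conditional probability at least $3/4-\nu\ge1/2$, so $e\Gamma\pi_j[-1,1]\ge1/2$. The left inequality then gives $\nu\ge V_j(T)/(2e^2)$. Therefore $v_j\le V_j(T)+e^{-T^2}\le C\nu$, proving (\ref{claim}).

Averaging over $Z_\perp$ and summing over $j$ yields, at $\theta^0=0$,
\begin{equation}\label{lowerv}
\sum_jv_j\le CE(\|u\|^2+\|Gu\|^2/\kappa)\le CE\|u\|^2.
\end{equation}

\emph{Step 4: the lower bound involving $b$.} Let $K_G(\theta^0)=-E\log\int\ell\,d\Pi$, which is finite. Adding an independent $Z'\sim N(0,I-G)$ to $A^\T Z$ produces a standard normal vector. Hence, for any $d\in\mathbb R^p$,
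\[
K_I(\theta^0+d)-K_G(\theta^0)=-E\log\int\exp(u^\T Z'-\|u-d\|^2/2+u^\T Gu/2)\,\Pi(d\theta\mid y),
\]
where $y$ is generated from $\theta^0$. When $d=0$ the integrand has mean one over $Z'$, so $K_I(\theta^0)\ge K_G(\theta^0)$ by Jensen's inequality. For general $d$, Jensen's inequality in the posterior bounds the right side by $E\|u-d\|^2/2$. Consequently
\begin{equation}\label{increment}
K_I(\theta^0+d)-K_I(\theta^0)\le\tfrac12\{(E\|u\|^2)^{1/2}+\|d\|\}^2.
\end{equation}

Now $K_I(\theta)=\sum_j\{k_j(\theta_j)-1/2\}$, where $k_j(t)=\int h_j(t+z)\phi(z)\,dz$. By Lemma~\ref{scalar}(b), $k_j'(0)=0$ and $k_j''\le1$. Let $t_j$ maximize $k_j'$ on $[0,m_j]$, and put $d_j=k_j'(t_j)/2\in[0,t_j/2]$ and $\theta_j^0=t_j-d_j$. Then $k_j(t_j)-k_j(t_j-d_j)\ge3d_j^2/2$, so (\ref{increment}) gives, at this $\theta^0$,
\begin{equation}\label{lowerb}
E\|u\|^2\ge(3^{1/2}-1)^2\|d\|^2.
\end{equation}

We next show that $b_j^2\le C(d_j^2+v_j)$. For $t\ge0$,
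\[
k_j'(t)=\int_0^\infty h_j'(z)\phi(z-t)(1-e^{-2zt})\,dz,
\]
and the integrand is nonnegative. If $b_j\ge1$, choose $t\in[b_j,m_j]$ with $h_j'(t)=b_j$. On $[t-1/2,t]$ we have $h_j'(z)\ge b_j/2$ and $2zt\ge1$, so $k_j'(t)\ge cb_j$. If $b_j<1$ and $v_j\le v_0$, take $t=b_j\le m_j$. On $[1/2,1]$ we have $h_j'(z)\ge1/4$ and $1-e^{-2zt}\ge t/2$, so again $k_j'(t)\ge cb_j$. In the remaining case $b_j^2<1<v_j/v_0$.

By (\ref{lowerv}) and (\ref{lowerb}), $E\|u\|^2\ge cS$ at one of the two points considered. This completes the proof of (\ref{risk}). At that point, the Paley--Zygmund inequality and the fourth moment bound in (\ref{upper}) give (\ref{prob}).

\emph{Step 5: consistency.} If $S_n/n$ is bounded away from zero along a subsequence, then (\ref{prob}) and $\log(ep_n)\le n$ rule out consistency. Suppose $S_n=o(n)$. For $0<a\le\Lambda_{\max}^2$, a design with $X^\T X=anI$ satisfies (A1) with the same $\Lambda_{\max}$, and hence has the same $S_n$. By (\ref{risk}), condition (iii) of Lemma~\ref{ratio} holds at every sequence $\beta_n^0\in\mathcal R_n$. Strong consistency follows.
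\end{proof}

\begin{proof}[Proof of Theorem~\ref{sparse}]
The set $\Theta$ is a union of rectangles, each with $S=pv+qb^2$, where $b=b(\pi,m)$ and $m=\omega M$. In view of Theorem~\ref{main} and Markov's inequality, it remains to show $S\ge c\log(ep)$. This is clear if $v>v_0p^{-1/2}$. Otherwise Lemma~\ref{scalar}(b), with $t^2=\min\{m^2,\log(ep)/2\}$, gives $b\ge t/2$. By (A3), $m^2\ge cn\ge c\log(ep)$.
\end{proof}

Because $q\le p$, we have $pv+qb^2\asymp pv+q(v+b^2)$. In the examples it is therefore enough to find the orders of $v$ and $v+b^2$. We write $\tau=\omega s$ for the scale of $\pi$; the constant ratio $\omega/n^{1/2}$ does not affect any of the orders below.

\begin{proof}[Proof of Theorem~\ref{laplace}]
We have $c\min(\tau^2,1)\le V(1)\le v\le\min(2,2\tau^2/\pi[-1,1])$, so $v\asymp\min(\tau^2,1)$. The log density of $\pi$ is $\tau^{-1}$-Lipschitz, and hence so is $h$. Thus $b\le\min(m,\tau^{-1})$.

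Suppose $\tau\le1/4$ and let $t=\min\{m,1/(2\tau)\}$. As $\cosh(tx)$ increases and $e^{-x^2/2}$ decreases in $|x|$, Chebyshev's association inequality gives
\[
tb\ge h(t)-h(0)\ge t^2/2-\log\int\cosh(tx)\,\pi(dx)=t^2/2+\log(1-\tau^2t^2)\ge t^2/4.
\]
If $\tau>1/4$, then $v\asymp1$. In both cases $v+b^2\asymp v+\min(m^2,\tau^{-2})$, which proves the formula.

The choice $s^2=(q/p)^{1/2}/n$ gives $\epsilon_n^2\le C(pq)^{1/2}/n$. Conversely, each of $p/n$, $qM^2$ and $ps^2+q/(ns)^2$ is at least $c(pq)^{1/2}/n$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{student}--\ref{horse}]
In each case $\pi$ has density $g_\tau(x)=g(x/\tau)/\tau$, where $g$ is even, nonincreasing on $(0,\infty)$, and satisfies
\begin{equation}\label{shape}
g(x)\asymp x^{-1-\alpha}\quad(x\ge1),\qquad\int_0^rg\le Crg(r)\quad(0<r\le1).
\end{equation}
This is evident for the first two families. For the third, the standard limits of $U$ (Abramowitz \& Stegun, 1972, \S13.5) show that $g(x)\asymp x^{-1-2b_0}$ at infinity. They also show that near zero $g(x)$ has order $x^{2a_0-1}$, $\log(1/x)$ or $1$, according as $a_0<1/2$, $a_0=1/2$ or $a_0>1/2$. Put $\bar\tau=\min(\tau,1/2)$, $L=\log(1/\bar\tau)$ and $a=\min(\alpha,2)/2$. We prove that
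\begin{equation}\label{orders}
v\asymp\psi_\alpha(\bar\tau),\qquad v+b^2\asymp v+\min(m^2,L),
\end{equation}
which implies (\ref{poly}).

For $\tau\le1/2$ and $T\ge1$, the order of $V(T)$ is $\tau^\alpha T^{2-\alpha}$, $\tau^2\log(T/\tau)$ or $\tau^2$, according as $\alpha<2$, $\alpha=2$ or $\alpha>2$. Taking $T^2=2L$ gives $v\le C\psi_\alpha(\tau)$. For $\alpha\ge2$ the reverse bound follows from $v\ge V(1)$. For $\alpha<2$, either $T^2\le\alpha L/2$ and $e^{-T^2}\ge\tau^{\alpha/2}\ge c\psi_\alpha(\tau)$, or $T^2>\alpha L/2$ and $V(T)\ge c\psi_\alpha(\tau)$. If $\tau$ is bounded away from zero, then with $r=1/\tau$ we have $v\ge V(1)\ge rg(r)/(3\int_0^rg)\ge c$. This proves the first part of (\ref{orders}).

In particular $v\le C\tau^a$. For small $\tau$, Lemma~\ref{scalar}(b) with $t^2=\min(m^2,aL/2)$ gives $b\ge t/2$. For other $\tau$, both $v$ and $L$ are of order one. This proves the lower bound on $v+b^2$.

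For the upper bound, (\ref{shape}) and monotonicity imply $g(x)\le Cg(2x)$ for all $x>0$; for $x\le1/2$ use $xg(x)\le\int_0^{2x}g$. Let $t\ge0$ and $\bar x=\max(|x|,1)$. Since $1+t\le\bar x(2+|x-t|)$, iteration gives
\[
g_\tau(\bar x)\le C(2+|x-t|)^Cg_\tau(1+t).
\]
Integrating separately over $|x|>1$ and $|x|\le1$, and using (\ref{shape}) again, we find
\[
N_{1/2}(t)\le Cg_\tau(1+t)\{1+\pi[-1,1]/g_\tau(1)\}\le Ce^{\alpha L}g_\tau(1+t).
\]
Also $N_1(t)\ge e^{-1/2}g_\tau(1+t)$. As $h'(t)$ is the mean of $t-x$ under the law $e^{-(x-t)^2/2}\pi(dx)/N_1(t)$, Jensen's inequality yields $h'(t)^2\le4\log\{N_{1/2}(t)/N_1(t)\}\le CL$. Together with $b\le m$, this proves (\ref{orders}).

At the particular scales in the theorems, $p_n\le n$ gives
\[
cn^{-\rho/2}/\log n\le\tau_n\le C(n/p_n)^{1/2}n^{-\rho/2}.
\]
Thus $p_n\psi_\alpha(\tau_n)/n\le C(p_n/n)^{1-a/2}n^{-a\rho/2}\to0$ and $L_n=O(\log n)$. By (\ref{poly}) and $\inf_nM_n>0$, consistency is equivalent to $q_nL_n=o(n)$, which holds if $q_n=o(n/\log n)$. If instead $q_n\ge cn/\log n$ along a subsequence, then $p_n\ge cn/\log n$ there. The upper bound on $\tau_n$ then gives $L_n\ge c\log n$, and consistency fails.

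Finally, take the horseshoe and put $l_n=\log(p_n/q_n)\to\infty$. Since $l_n=o(nM_n^2)$, formula (\ref{poly}) shows that $n\epsilon_n^2=O(q_nl_n)$ if and only if $L_n=O(l_n)$ and $\tau_nL_n^{1/2}=O(q_nl_n/p_n)$. The second condition forces $L_n\ge cl_n$, so this pair is equivalent to the pair in Theorem~\ref{horse}.
\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Abramowitz, M. \& Stegun, I. A. (1972). \emph{Handbook of Mathematical Functions}. New York: Dover.
\item Agapiou, S., Castillo, I. \& Egels, P. (2025). Heavy-tailed and horseshoe priors for regression and sparse Besov rates. arXiv:2505.15543.
\item Armagan, A., Dunson, D. B. \& Clyde, M. (2011). Generalized beta mixtures of Gaussians. \emph{Adv. Neural Info. Proces. Syst.} 24.
\item Armagan, A., Dunson, D. B. \& Lee, J. (2013a). Generalized double Pareto shrinkage. \emph{Statist. Sinica} 23, 119--143.
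\item Armagan, A., Dunson, D. B., Lee, J., Bajwa, W. U. \& Strawn, N. (2013b). Posterior consistency in linear models under shrinkage priors. \emph{Biometrika} 100, 1011--1018.
\item Bai, R. \& Ghosh, M. (2018). High-dimensional multivariate posterior consistency under global-local shrinkage priors. \emph{J. Mult. Anal.} 167, 157--170.
\item Bhattacharya, A., Dunson, D. B., Pati, D. \& Pillai, N. S. (2016). Sub-optimality of some continuous shrinkage priors. arXiv:1605.05671.
\item Bourgain, J. \& Tzafriri, L. (1987). Invertibility of `large' submatrices with applications to the geometry of Banach spaces and harmonic analysis. \emph{Israel J. Math.} 57, 137--224.
\item Carvalho, C. M., Polson, N. G. \& Scott, J. G. (2010). The horseshoe estimator for sparse signals. \emph{Biometrika} 97, 465--480.
\item Castillo, I. (2008). Lower bounds for posterior rates with Gaussian process priors. \emph{Electron. J. Statist.} 2, 1281--1299.
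\item Castillo, I., Schmidt-Hieber, J. \& van der Vaart, A. W. (2015). Bayesian linear regression with sparse priors. \emph{Ann. Statist.} 43, 1986--2018.
\item Donoho, D. L., Johnstone, I. M., Hoch, J. C. \& Stern, A. S. (1992). Maximum entropy and the nearly black object. \emph{J. R. Statist. Soc.} B 54, 41--81.
\item Ghosal, S. (1999). Asymptotic normality of posterior distributions in high-dimensional linear models. \emph{Bernoulli} 5, 315--331.
\item Ghosal, S., Ghosh, J. K. \& van der Vaart, A. W. (2000). Convergence rates of posterior distributions. \emph{Ann. Statist.} 28, 500--531.
\item Ghosh, J. \& Clyde, M. A. (2011). Rao--Blackwellization for Bayesian variable selection and model averaging in linear and binary regression: a novel data augmentation approach. \emph{J. Am. Statist. Assoc.} 106, 1041--1052.
\item Ghosh, P. \& Chakrabarti, A. (2017). Asymptotic optimality of one-group shrinkage priors in sparse high-dimensional problems. \emph{Bayesian Anal.} 12, 1133--1161.
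\item Han, D. (2026). Higher order risk comparisons of oracle calibrated global local priors. arXiv:2610.24352.
\item Schwartz, L. (1965). On Bayes procedures. \emph{Z. Wahr. verw. Geb.} 4, 10--26.
\item Song, Q. (2020). Bayesian shrinkage towards sharp minimaxity. \emph{Electron. J. Statist.} 14, 2714--2741.
\item Song, Q. \& Liang, F. (2023). Nearly optimal Bayesian shrinkage for high-dimensional regression. \emph{Sci. China Math.} 66, 409--442.
\item Sparks, D. K., Khare, K. \& Ghosh, M. (2015). Necessary and sufficient conditions for high-dimensional posterior consistency under $g$-priors. \emph{Bayesian Anal.} 10, 627--664.
\item van der Pas, S. L., Kleijn, B. J. K. \& van der Vaart, A. W. (2014). The horseshoe estimator: posterior concentration around nearly black vectors. \emph{Electron. J. Statist.} 8, 2585--2618.
\item Verd\'u, S. (2010). Mismatched estimation and relative entropy. \emph{IEEE Trans. Info. Theory} 56, 3712--3720.
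\item Wakayama, T. (2026). Oracle risk and inference on the error variance under adaptive Bayesian shrinkage. arXiv:2612.38493.
\end{list}

\end{document}
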